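# Stopping, Pruning and Sparsity in Tree-Based Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TreeThresh algorithm of Evers and Heaton (2009) denoises a $d$-dimensional array of $n$ observations by splitting it greedily into rectangles and estimating the weight of a mixture prior in each. Their consistency theorem requires weights bounded away from zero. It also places two conditions on the partition, which they could not verify for the likelihood ratio stopping rule or for pruning.

We extend the theorem to a finite sample bound on the relative error which lets the weights tend to zero. We then analyse the algorithm itself, assuming a correctly specified heavy-tailed prior, weights bounded away from one, and tuning constants in a stated range. For regular weights no smaller than $n^{-1+\kappa}$, with $\kappa>0$, the stopping rule secures both conditions in one dimension, and for additive or product weights in any dimension. Without such structure the conditions can fail.

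Our main result does without this structure. Suppose that the weights are well approximated on an unknown grid with a slowly growing number $K$ of intervals per axis, of arbitrary lengths, and that the expected number of non-zero means is at least a power of $n$. Then at a typical detectable signal the estimated weight is correct up to a factor of order $K^{d-1}$. If also the largest weight $w_{\max}$ tends to zero and $(d-1)\log K=o(\sqrt{\log(1/w_{\max})})$, TreeThresh retains asymptotically the same coefficients as an oracle that knows every weight. For the stopping rule with a Laplace prior, neither the exponent $d-1$ nor this growth condition can be improved.

**Key words and phrases.** Classification and regression tree; Empirical Bayes; Oracle property; Pruning; Sparsity; Thresholding.

## 1. Introduction

In many large arrays signal is rare overall but concentrated in particular places. We model such data as
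$$X_i=\mu_i+\epsilon_i,\qquad \mu_i\sim(1-w_i)\delta_0+w_i\gamma,\qquad \epsilon_i\sim N(0,1),\tag{1}$$
for $i\in I=\prod_{j=1}^d\{1,\dots,n_j\}$. All the $\mu_i$ and $\epsilon_i$ are independent, $\gamma$ is a known symmetric density, and $n=n_1\cdots n_d$. The unknown weight $w_i$ determines how severely $X_i$ should be thresholded.

EbayesThresh (Johnstone and Silverman 2004) fits one weight to the whole array. TreeThresh (Evers and Heaton 2009) fits one to each leaf of a tree, grown and pruned in the manner of CART (Breiman et al. 1984). Evers and Heaton take the $w_i$ to be values of a fixed continuous function $\omega:[0,1]^d\to(0,1)$. They prove uniform consistency provided that the weights are asymptotically constant on each region and that the region sizes grow faster than $\log n$. They state that they cannot establish these conditions for their stopping rule or their pruning step. Their setting also excludes sparse signals, for which the weights tend to zero.

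The theory of least squares trees has since advanced considerably. Wager and Walther (2015) and Bettinger et al. (2026) bound the absolute error of leaf averages uniformly over data-dependent partitions. Greedy splitting has been analysed for additive functions (Scornet et al. 2015; Klusowski and Tian 2024) and under the sufficient impurity decrease condition of Chi et al. (2022). Closest to our work, Xu et al. (2026) use that condition to obtain pointwise rates for a stopping rule analogous to the likelihood ratio rule. Such assumptions exclude pure interactions, on which greedy splitting is known to perform badly (Tan et al. 2024). These results do not cover the self-normalized score statistic of TreeThresh, and absolute error bounds say little about weights of different orders of magnitude. Varying mixture weights have also been estimated by other methods, for example by Cai et al. (2022) and Deb et al. (2022).

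In this paper we extend the theorem of Evers and Heaton to vanishing weights, and identify settings in which the algorithm does and does not satisfy its conditions. We then show that for sparse signals the failure need not matter. For weights of low grid complexity $K$, interactions cost at most a factor of order $K^{d-1}$ in the estimated weight at a typical detectable signal. Since the threshold behaves like $\sqrt{2\log(1/w)}$, this factor has a vanishing effect when $K$ grows slowly enough. We know of no earlier oracle property of this kind for a greedy tree.

Sections 2 and 3 recall the thresholding rule and the algorithm. Section 4 states the theorems, section 5 gives examples and lower bounds, and section 6 concludes. The proofs are in appendix A.

## 2. Thresholding

Let $\phi$ be the standard normal density, $g=\gamma*\phi$, $\rho=g/\phi$ and $\beta=\rho-1$. Then $X_i$ has density $f_{w_i}$, where $f_w=(1+w\beta)\phi$. We write $\mathbb P_w$ and $\mathbb E_w$ for probability and expectation when $X\sim f_w$. The function
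$$\rho(x)=\int\cosh(x\mu)e^{-\mu^2/2}\gamma(\mu)\,d\mu$$
increases with $|x|$ from $\rho(0)\in(0,1)$ to infinity.

The posterior median under weight $w$ is non-zero exactly when $|x|$ exceeds a threshold $t(w)$, which is decreasing in $w$, with $t(0)=\infty$. If $g_+$ and $g_-$ are the contributions of positive and negative $\mu$ to $g$, the threshold solves $w(g_+-g_-)(t)=(1-w)\phi(t)$. As $0\le g_-(t)\le\phi(t)/2$, this gives the relation of Johnstone and Silverman (2004),
$$\rho(t(w))\le 1/w\le 1+\rho(t(w)).\tag{2}$$
Define $w_*$ by $t(w_*)=\sqrt{2\log n}$. From (2) and $g\le\phi(0)$ we get $w_*\ge 1/(n+1)$ and $w_*\to0$.

For a rectangle $P\subset I$, let $\hat w_P$ maximize the concave loglikelihood
$$\ell_P(w)=\sum_{i\in P}\log\{1+w\beta(X_i)\}$$
over $[w_*,1]$. The information available in $P$ will be measured through
$$\psi(w)=\int\frac{(f_w-\phi)^2}{f_w},\qquad W_P=\sum_{i\in P}w_i,\qquad \bar w_P=\frac{W_P}{|P|},\qquad N_P=|P|\,\psi(\bar w_P).$$

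Our results on the algorithm assume heavy tails, in the sense that
$$|(\log g)'|\le a\quad\text{for some constant }a.\tag{3}$$
This holds for the Laplace density $\gamma(\mu)=\frac a2e^{-a|\mu|}$ used by Evers and Heaton, and for the quasi-Cauchy prior, where $g(x)\propto x^{-2}(1-e^{-x^2/2})$. Under (3), lemma 2 shows that $\psi(w)\sim\mathbb P_w(|X|>t(w))$ as $w\to0$. Thus $\psi(w_i)$ is approximately the probability of detecting a signal at $i$.

## 3. Tree-based thresholding

Put $z(u)=u\beta(X)/\{1+u\beta(X)\}$, and write $z_i(u)$ for its value at $X_i$. For a rectangle $S$ let
$$A_S(u)=\sum_{i\in S}z_i(u)=u\,\ell_S'(u),\qquad V_S(u)=\sum_{i\in S}z_i(u)^2,\qquad \tau_S(u)=\frac{A_S(u)^2}{V_S(u)}.$$
A *cut* divides a rectangle along one coordinate into two rectangles $L$ and $R$. It is admissible if each contains at least $n_0$ indices, where $n_0$ is fixed. Given $\lambda_0,\alpha\ge0$, TreeThresh starts from $P=I$ and proceeds as follows.

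1. If $\hat w_P\in\{w_*,1\}$, or there is no admissible cut, leave $P$ unsplit.
2. Otherwise choose an admissible cut maximizing the score statistic $\tau_L(\hat w_P)+\tau_R(\hat w_P)$.
3. Compute its gain $\Delta=\ell_L(\hat w_L)+\ell_R(\hat w_R)-\ell_P(\hat w_P)$. If $2\Delta>\lambda_0$, keep the cut and treat $L$ and $R$ in the same way.
4. When growth has ended, prune to a subtree whose leaves $\mathcal P$ maximize $\sum_{P\in\mathcal P}\ell_P(\hat w_P)-\alpha|\mathcal P|$.

We set $\hat w_i=\hat w_P$ for $i\in P\in\mathcal P$, and $\lambda=\max(\lambda_0/2,\alpha)$.

Two consequences of steps 3 and 4 will be used. First, a node of the final tree whose chosen cut has $\Delta>\lambda$ is split in the final tree: the cut passes step 3, and omitting it would lower the criterion in step 4. Second,
$$\sum_{P\in\mathcal P}\ell_P(\hat w_P)-\ell_I(\hat w_I)\ge\lambda(|\mathcal P|-1).\tag{4}$$
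This follows by summing the gains if $\lambda=\lambda_0/2$, and by comparison with the root if $\lambda=\alpha$.

## 4. Theoretical properties

Throughout, $d$ and $\gamma$ are fixed, while the weights may depend on $n$. The first theorem applies to any method of choosing the rectangles.

**Theorem 1 (Arbitrary partitions).** *Let $\gamma$ be any symmetric density and let the $w_i\in[0,1]$ be arbitrary. There is a constant $C_1$, depending only on $\gamma$, such that for $n\ge4$, with probability at least $1-3/n$,*
$$\left|\frac{\hat w_P}{\bar w_P}-1\right|\le\frac12\sqrt{\frac{C_1\log n}{N_P}}$$
*for every rectangle $P$ with $\bar w_P\ge w_*$ and $N_P\ge C_1\log n$. In particular, suppose that $\min_iw_i\ge w_*$ and that random partitions $\mathcal P_n$ into rectangles satisfy, in probability,*

*i. $\max_{P\in\mathcal P_n}\max_{i\in P}|w_i/\bar w_P-1|\to0$, and*

*ii. $\min_{P\in\mathcal P_n}N_P/\log n\to\infty$.*

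*Then $\max_i|\hat w_i/w_i-1|\to0$ in probability.*

When the weights are bounded away from zero, $N_P$ is of order $|P|$ and relative errors are comparable to absolute ones. The theorem of Evers and Heaton is therefore a special case.

The next two theorems concern the algorithm of section 3 and assume nothing about the partition it produces. Their *standing assumptions* are that (3) holds, that $w_{\max}=\max_iw_i\le w^+$ for a fixed $w^+<1$, and that $\lambda\le n^{o(1)}$.

**Theorem 2 (Uniform consistency).** *Make the standing assumptions and let $\lambda_0\ge20\log n$. Suppose that $\log w_i=h_n(i_1/n_1,\dots,i_d/n_d)$, and that*

*i. the functions $h_n$ on $[0,1]^d$ are equicontinuous, or are Hölder with a fixed exponent and constants $n^{o(1)}$;*

*ii. $\min_iw_i\ge n^{-1+\kappa}$ for a fixed $\kappa>0$; and*

*iii. $w_i$ is a sum, or a product, of functions of the single coordinates $i_j$.*

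*Then the partition found by TreeThresh satisfies both conditions of theorem 1, and $\max_i|\hat w_i/w_i-1|\to0$ in probability.*

Condition iii. is automatic when $d=1$. In one dimension, under (3) and with this tuning, the question left by Evers and Heaton thus has a positive answer for every continuous $\omega$. Condition iii. is used only to ensure that weights with nearly constant marginals are nearly constant. This idea underlies Scornet et al. (2015) and is made explicit by Biau et al. (2019). Section 5 shows that the condition cannot simply be dropped.

For general weights we need a measure of complexity. Let $K_n(\theta)$ be the smallest number such that each axis can be divided into at most $K_n(\theta)$ intervals, with $w_i\le e^\theta w_{i'}$ whenever $i$ and $i'$ share a cell of the resulting grid. The intervals may have any lengths, and weights may be zero. Define
$$\Psi=\sum_{i\in I}\psi(w_i),\qquad \pi(J)=\frac1\Psi\sum_{i\in J}\psi(w_i).$$
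For small weights, $\pi$ describes the position of a typical detectable signal. The coefficients retained by the oracle and by TreeThresh are, respectively,
$$D=\{i:|X_i|>t(w_i)\},\qquad \hat D=\{i:|X_i|>t(\hat w_i)\}.$$

**Theorem 3 (Oracle property).** *Make the standing assumptions, let $\lambda/(\log n)^2\to\infty$, and put $K=K_n(1)$. Suppose that*

*i. $\sum_iw_i\ge n^\kappa$ for a fixed $\kappa>0$;*

*ii. $K_n(\theta_n)=n^{o(1)}$ whenever $\theta_n=n^{-o(1)}$; and*

*iii. $(d-1)\log K=O(\sqrt{\log(e/w_{\max})})$.*

*Then for every sequence $s_n\to\infty$,*
$$\pi\left\{i:\ \frac{w_i}{s_nK^{d-1}}\le\hat w_i\le s_nw_i\right\}\overset{P}{\longrightarrow}1.\tag{5}$$
*If moreover $w_{\max}\to0$ and iii. holds with $o$ in place of $O$, then for every $\varepsilon>0$,*
$$\pi\{i:|t(\hat w_i)-t(w_i)|>\varepsilon\}\overset{P}{\longrightarrow}0\qquad\text{and}\qquad\frac{|\hat D\,\triangle\, D|}{|D|}\overset{P}{\longrightarrow}0.\tag{6}$$

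The theorem requires no minimum size for the true regions, no separation between their weights, and no restriction on interactions. Only one of $\lambda_0$ and $\alpha$ has to be large, so it covers the recommendation of Evers and Heaton to grow too fine a partition and then prune it. The proof is uniform over $\lambda$ between two deterministic sequences that both meet the assumptions. Hence $\alpha$ may also be chosen by cross-validation within such a range.

The proof has three ingredients. The score test keeps splitting any sufficiently informative region whose marginals are far from uniform. An encoding argument shows that this phase produces only $n^{o(1)}$ regions, so little signal is lost to uninformative ones. Finally, the mass of a grid cell is at most that of any slab containing it, as in the upper Fréchet bound for copulas. With uniform marginals, this limits the concentration of most of the mass to a factor of order $K^{d-1}$.

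## 5. Examples

**5.1. Weights covered by theorem 3.** If the weights are constant on each of $J$ rectangles partitioning $I$, then $K_n(\theta)\le J$ for all $\theta$. The rectangles need not arise from recursive splitting. If $w_i=n^{-b(i_1/n_1,\dots,i_d/n_d)}$ with $b$ Lipschitz, then $K_n(\theta)=O(\theta^{-1}\log n)$ for $\theta\le1$. For a sum of weight arrays, $K_n(\theta)$ is at most the sum of the individual values. In all these cases conditions ii. and iii. hold, the latter in its stronger form, if $w_{\max}$ is at most a negative power of $n$ and the number of pieces is at most a power of $\log n$.

A global threshold does not have property (6). Take the Laplace prior, with $w_i=n^{-1/4}$ on a rectangle of about $n^{1/2}$ indices and $w_i=0$ elsewhere. Theorem 3 applies with $K\le3$. By theorem 1 the global estimate is of order $n^{-3/4}$. Its threshold is too high by order $\sqrt{\log n}$, so it retains a vanishing fraction of $D$.

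**5.2. Limits of the stopping rule.** Weights with exactly uniform marginals show where the theorems must end.

**Proposition (Sharpness).** *Let $d\ge2$ and $\lambda_0\ge20\log n$.*

*i. Let $n_1,n_2\ge2$ and $w_i=\frac12+\frac14\cos(2\pi i_1/n_1)\cos(2\pi i_2/n_2)$. Then $\max_i|\hat w_i-w_i|\ge\frac14-o_P(1)$.*

*ii. Assume (3). Divide each axis into $K=n^{o(1)}$ equal intervals. Let $w_i=v=n^{-1/2}$ on the $K$ diagonal cells and $w_i=0$ elsewhere. Then $\hat w_i=(1+o_P(1))v/K^{d-1}$ for all $i$. If $\gamma$ is Laplace with parameter $a$ and $\log K\sim b\sqrt{\log(1/v)}$ for a constant $b>0$, then*
$$\frac{|\hat D\cap D|}{|D|}\overset{P}{\longrightarrow}\exp\{-a(d-1)b/\sqrt2\}<1.$$

Part i. lies within the setting of Evers and Heaton, so the stopping rule can violate their conditions when $d\ge2$. Part ii. shows that the factor $K^{d-1}$ in (5) is attained, and that (6) can fail if $o$ is relaxed to $O$.

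## 6. Conclusion

We have extended the consistency theorem for tree-based thresholding to sparse weights, and have analysed the partition that the algorithm actually selects. Under the stopping rule, uniform consistency can fail in two or more dimensions. For sparse weights of low grid complexity, the algorithm nevertheless selects asymptotically the same coefficients as the oracle.

All of the results assume that model (1) is correct. They concern weights, thresholds and selected coefficients, and we have not bounded the squared error risk. Theorem 2 and the lower bounds require $\lambda_0\ge20\log n$, so they leave open the uniform behaviour of a fully grown and then pruned tree.

## Appendix A. Proofs of the theorems

The positive constants $c$ and $C$ may change from line to line. In A.1 they depend only on $\gamma$. Afterwards they may also depend on the fixed quantities in the assumptions, and $n$ is taken sufficiently large.

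### A.1. Concentration and the proof of theorem 1

Let $u\in(0,1]$, $v\in[0,1]$ and $r=v/u$. Since $1+u\beta\ge\rho(0)$, we have $|z(u)|\le C$. The ratio $f_v/f_u$ lies between $1$ and $r$ where $\beta\ge0$, and between $\rho(0)$ and $1/\rho(0)$ elsewhere. Hence
$$c\min(1,r)\le f_v/f_u\le C\max(1,r).\tag{7}$$
Now $\mathbb E_uz(u)=0$, $\mathbb E_uz(u)^2=\psi(u)$ and $f_v-f_u=(v-u)\beta\phi$. Therefore
$$\mathbb E_vz(u)=(r-1)\psi(u),\qquad c\min(1,r)\psi(u)\le\mathbb E_vz(u)^2\le C\max(1,r)\psi(u).\tag{8}$$
As $f_v$ is affine in $v$, the means $\mathbb EA_S(u)$ and $\mathbb EV_S(u)$ equal $|S|$ times these moments at $v=\bar w_S$. These means are always computed for fixed $S$ and $u$, before any random value is substituted.

The function $\psi(u)=\mathbb E_0\{(u\beta)^2/(1+u\beta)\}$ is continuous and convex, with $\psi(0)=0$. Thus $m(u)=\psi(u)/u$ is non-decreasing. Using $m(u)=\mathbb E_0\{\beta z(u)\}$, and applying (7) to $\psi(u)/u^2=\int\beta^2\phi^2/f_u$, we obtain
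$$m(u)\le C,\qquad m(u)\le m(v)\le C(v/u)m(u)\quad(u\le v).\tag{9}$$
Convexity also gives $\sum_PN_P\le\Psi$ for any disjoint rectangles $P$.

**Lemma 1.** *For $n\ge4$ there is an event $\mathcal E$ of probability at least $1-3/n$ on which, for every rectangle $S$ and all $u\in[n^{-2},1]$,*
$$|A_S(u)-\mathbb EA_S(u)|+|V_S(u)-\mathbb EV_S(u)|\le C\left(\sqrt{\mathbb EV_S(u)\log n}+\log n\right),\tag{10}$$
$$\sup_{v\in[0,1]}\ell_S(v)-\ell_S(\bar w_S)\le4\log n+2.\tag{11}$$

*Proof.* There are at most $n^2$ rectangles, and at most $n^2$ points of the form $e^{-k/n}$ in $[n^{-2},1]$. Both sums in (10) have bounded independent terms and variance at most $C\,\mathbb EV_S(u)$. Bernstein's inequality gives (10) at all these points with probability at least $1-1/n$. Since $\partial z/\partial\log u=z(1-z)$ is bounded, the sums and their means change by at most $C$ between neighbouring points. This proves (10).

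For fixed $v$, the inequality of arithmetic and geometric means, used as in Hoeffding (1963), gives
$$\mathbb Ee^{\ell_S(v)-\ell_S(\bar w_S)}=\prod_{i\in S}\int\frac{f_vf_{w_i}}{f_{\bar w_S}}\le\left(\int f_v\right)^{|S|}=1.$$
So, with probability at least $1-2/n$, we have $\ell_S(v)-\ell_S(\bar w_S)\le4\log n$ for all $S$ and all $v\in\{0,1/n,\dots,1\}$. For general $v$, choose such a point $v'$ in $[(1-1/n)v,(1-1/n)v+1/n]$. Then $f_{v'}\ge(1-1/n)f_v$, so $\ell_S(v)\le\ell_S(v')+2$. ∎

*Proof of theorem 1.* Work on $\mathcal E$. Let $x=\frac12\sqrt{C_1\log n/N_P}\le\frac12$ and $u_\pm=(1\pm x)\bar w_P\ge n^{-2}$. If $u_+>1$ the upper bound is trivial, and only $u_-$ need be considered.

By (8) and (9), $\mp\mathbb EA_P(u_\pm)\ge cxN_P$ and $\mathbb EV_P(u_\pm)\le CN_P$. For $C_1$ large enough, (10) gives $A_P(u_-)>0>A_P(u_+)$. As $\ell_P$ is concave and $w_*\le\bar w_P$, it follows that $u_-\le\hat w_P\le u_+$. The consistency statement is immediate. ∎

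### A.2. Tail estimates

From now on (3) is assumed, except in part i. of the proposition. Let $G(x)=\mathbb P_1(|X|>x)$. By (3), $G\ge2g/a$, so $|(\log G)'|\le a$ on $[0,\infty)$. The next lemma adapts calculations of Johnstone and Silverman (2004).

**Lemma 2.** *(a) As $u\to0$, we have $t(u)^2\sim2\log(1/u)$, $m(u)\sim G(t(u))$ and $\mathbb P_0(|X|>t(u))=o(\psi(u))$.*

*(b) Let $0<u\le v\le1$ and $l=\log(2v/u)$. If $v$ is below a fixed $v_0>0$, then $0\le t(u)-t(v)\le2l/t(v)$. In all cases,*
$$\frac{m(v)}{m(u)}\le C\exp\left(C\min\left\{\sqrt l,\ \frac{l}{\sqrt{\log(e/v)}}\right\}\right).$$

*(c) There is a constant $C_0>0$ such that $\Lambda=\exp(C_0\sqrt{\log n})$ satisfies $w_*\le\Lambda/n$, and $\mathbb E_vz(u)^2\ge u/\Lambda$ for all $u\in[n^{-2},1]$ and $v\in[0,1]$.*

*Proof.* (a) The first claim follows from (2) and $\log\rho(x)=x^2/2+O(1+|x|)$.

Put $t=t(u)$ and take $u\le1/4$, so that $1-u\le u\rho(t)\le1$. For $x>t$ we have $0<1-z\le2\rho(t)/\rho(x)$. For $0\le x\le t$ we have $|z|\le C\rho(x)/\rho(t)$. Since $(\log\rho)'(x)\ge x-a$, it follows that
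$$|z-1\{x>t\}|\le Ce^{-|x-t|(t/2-a)}\qquad(x\ge0).$$
Integrating against $g(x)\le g(t)e^{a|x-t|}$ and using (8),
$$(1-u)m(u)=\mathbb E_1z(u)=G(t)+O(g(t)/t)=G(t)\{1+O(1/t)\}.$$
Finally, $\mathbb P_0(|X|>t)\asymp\phi(t)/t\asymp ug(t)/t=o(\psi(u))$.

(b) Choose $v_0\le1/2$ with $t(v_0)\ge2a$. For $v\le v_0$ let $y=t(u)-t(v)$. Integrating $(\log\rho)'\ge x-a$ and using (2) gives $y\{y+t(v)\}\le2l$. Hence $y\le\min\{\sqrt{2l},2l/t(v)\}$. By (a), $m(v)/m(u)\le Ce^{ay}$ and $t(v)\ge c\sqrt{\log(e/v)}$, which gives the bound. If $v>v_0$, replace $u$ and $v$ by their minima with $v_0$, which changes $m$ by a bounded factor.

(c) For small $u$ we have $z(u)\ge1/4$ on $|x|>t(u)$. As $f_v\ge\rho(0)\phi$,
$$\mathbb E_vz(u)^2\ge c\,\mathbb P_0(|X|>t(u))\ge cue^{-at(u)}/t(u),$$
and $t(u)\le C\sqrt{\log n}$. For $u$ bounded away from zero, $\mathbb E_vz(u)^2\ge\rho(0)\mathbb E_0z(u)^2\ge c$. The bound on $w_*$ follows from (2) and $g(x)\ge g(0)e^{-a|x|}$. ∎

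Note that $\Lambda=n^{o(1)}$, while $\Lambda$ exceeds every power of $\log n$. Part (c) with $v=u$ gives $N_P\ge W_P/\Lambda$ whenever $W_P\ge1$.

### A.3. The cuts chosen by the score test

The denominator of $\tau_S$ need not concentrate on small rectangles. We control it by moving to a larger weight.

**Lemma 3.** *On $\mathcal E$, $\tau_S(u)\le C\Lambda(|S|u+W_S+\Lambda^2)$ for every rectangle $S$ and all $u\in(0,1]$.*

*Proof.* Let $v=\max(u,\bar w_S,\Lambda^2/|S|)$. If $v>1$, the Cauchy–Schwarz inequality gives $\tau_S(u)\le|S|<\Lambda^2$.

Otherwise $\mathbb EV_S(v)\ge|S|v/\Lambda\ge\Lambda$. By (8)–(10), $|A_S(v)|+V_S(v)\le C|S|v$ and $V_S(v)\ge c|S|v/\Lambda$. Thus $\tau_S(v)\le C\Lambda|S|v$.

Write $y_i(u)=z_i(u)/u$. Then $y_i(u)=y_i(v)+(v-u)y_i(u)y_i(v)$, and $|y_i(u)|\ge c|y_i(v)|$ by (7). Sum the identity over $S$, apply Cauchy–Schwarz to the last term, and divide by $\{\sum_S y_i(u)^2\}^{1/2}$. This gives
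$$\sqrt{\tau_S(u)}\le C\sqrt{\tau_S(v)}+\sqrt{V_S(v)}\le C\sqrt{\Lambda|S|v}.\qquad∎$$

For $S\subset P$ with $W_P>0$, call $p=|S|/|P|$ the *volume fraction* and $q=W_S/W_P$ the *mass fraction* of $S$. The *discrepancy* of a cut is $|q-p|$, which is the same for both children. Let $\operatorname{disc}(P)$ be the largest discrepancy over all cuts of $P$, admissible or not. (A multivariate discrepancy is used to construct density trees by Li et al. 2016.) Any slab of consecutive slices $\{i\in P:i_j=x\}$ satisfies
$$|q-p|\le2\operatorname{disc}(P).\tag{12}$$

We call $P$ *$\theta$-flat in direction $j$* if the total weights of its slices in that direction are within a factor $e^\theta$ of one another. A child of a cut in such a direction has $|q-p|\le\theta(p+q)$.

Given $\eta\in(0,1]$, set
$$\eta'=\eta^2/\Lambda^3,\qquad M=(1+\lambda)\Lambda^3/\eta'^2.$$
We call $P$ *active* if $W_P\ge M$ and $\operatorname{disc}(P)\ge\eta$.

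**Lemma 4.** *Under the standing assumptions there is a constant $c_*>0$ such that the following holds on $\mathcal E$ for large $n$, uniformly in $\eta$. Every active node of the final tree is split in that tree. Its cut has discrepancy at least $\eta'$, and the node is not $c_*\eta$-flat in the direction of the cut.*

*Proof.* Let $P$ be active. Put $N=N_P\ge(1+\lambda)\Lambda^2/\eta'^2$ and $\xi=\sqrt{\log n/N}=o(\eta')$. We have $\bar w_P\ge\Lambda^3/n\ge4w_*$, so theorem 1 gives $u:=\hat w_P=\bar w_P\{1+O(\xi)\}$. Hence $2w_*\le u\le(1+w^+)/2$ and $N':=|P|\psi(u)\asymp N$.

Let $S$ be a child of any cut, with fractions $p,q$, and put $\sigma=p+q$. By (8), $\mathbb EA_S(u)=(q\bar w_P/u-p)N'$ and $c\min(p,q)N\le\mathbb EV_S(u)\le C\sigma N$. Suppressing the argument $u$, (10) yields
$$|A_S-(q-p)N'|\le C(\sqrt\sigma+\xi)\xi N,\qquad c\min(p,q)N-C\log n\le V_S\le CN.\tag{13}$$

A cut of discrepancy at least $\eta$ is admissible, because each child has $|S|\ge\max(p,q)W_P\ge\eta M\ge n_0$. By (13) its score statistic is at least $c\eta^2N$. So the *chosen* cut has a child $S$ with $\tau_S\ge c\eta^2N$. Fix this child.

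Lemma 3 and $W_P\le\Lambda N$ give $\tau_S\le C\Lambda^2\sigma N+C\Lambda^3$. As $\Lambda^3=o(\eta^2N)$,
$$\sigma\ge c\eta^2/\Lambda^2=c\Lambda\eta'.\tag{14}$$
We claim that
$$|q-p|\ge c\min(\sigma,\eta\sqrt\sigma).\tag{15}$$
This is clear if $|q-p|\ge\sigma/2$. Otherwise $\min(p,q)\ge\sigma/4$. Since $\sigma N\ge\Lambda^2$, (13) gives $V_S\ge c\sigma N$, and so $|A_S|=\sqrt{\tau_SV_S}\ge c\eta\sqrt\sigma N$. Also $\xi\le\sqrt\sigma$, so the error in the first part of (13) is $o(\eta\sqrt\sigma N)$. This proves (15).

From (14) and (15), $|q-p|\ge\eta'$. From (15) and $\sigma\le2$, $|q-p|>c_*\eta\sigma$ for a suitable $c_*$, which excludes $c_*\eta$-flatness.

It remains to bound the gain. By (13), $|A_S|\ge c\eta'N$. Let $\nu$ be a small constant multiple of $\eta'$, with the sign of $A_S$. Then $(1+\nu)u\in[w_*,1]$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\Delta\ge\ell_S((1+\nu)u)-\ell_S(u)=\sum_{i\in S}\log\{1+\nu z_i(u)\}\ge\nu A_S-\nu^2V_S\ge c\eta'^2N>\lambda.$$
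The cut therefore survives both stopping and pruning. ∎

Define the *upper tree* by starting from $I$ and following the cuts of the algorithm at active nodes only. By lemma 4 it is a subtree of the final tree, so $\mathcal P$ refines the partition formed by its leaves.

**Lemma 5.** *In the setting of lemma 4, the upper tree has at most $\{1+2TK_n(c_*\eta)\}^d$ leaves, where $T=1+2(\log n)/\eta'$.*

*Proof.* Each child of an active node has $pq\le\min(p,q)\le1-\eta'$. The product $|P|W_P$ is at most $n^2$ at the root and at least $1$ at an active node. Hence active nodes occur at no more than $T$ different depths.

Take a grid attaining $K_n(c_*\eta)$. Call a pair of consecutive coordinates on an axis a *marker* if they belong to different intervals. A node cut in direction $j$ is not $c_*\eta$-flat in that direction, so its $j$th side contains a marker.

We give each leaf a code with one entry for each direction $j$. If the path to the leaf has no cut in direction $j$, the entry is blank. Otherwise it records the depth of the last such cut, the child taken there, and a marker in the $j$th side of the node that was cut. There are at most $\{1+2TK_n(c_*\eta)\}^d$ codes.

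Suppose two different leaves have the same code, and let their paths separate at a cut in direction $j$. Its depth is at most the recorded depth. If the two depths are equal, both paths take the same child, a contradiction. If it is smaller, both children contain the recorded marker in their $j$th sides. This is impossible, since those sides are disjoint. ∎

### A.4. Proof of theorem 2

Work on $\mathcal E$ and fix a small $\theta>0$. There is a $\theta'\in(0,1]$, depending only on $\theta$ and $d$, such that a rectangle which is $\theta'$-flat in every direction has all its weights within a factor $e^\theta$ of one another. For products, $\theta'=\theta/d$ suffices. For sums, $w_i-\bar w_P$ is the sum of the deviations from $\bar w_P$ of the means of the $d$ slices through $i$, so $|w_i/\bar w_P-1|\le d(e^{\theta'}-1)$.

Choose $\delta\in(0,1]$ so that $h_n$ varies by at most $\theta'/4$ over sup-norm distance $\delta$, and put $\eta=\theta'\delta/16$. Choose $\delta_1\in(0,1]$ so that $h_n$ varies by at most $c_*\eta$ over distance $\delta_1$. By condition i. we may take $\delta,\eta,\delta_1=n^{-o(1)}$. Then $M=n^{o(1)}$.

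In any rectangle, each slice in direction $j$ lies in a window of $\lceil\delta n_j\rceil$ consecutive slices, or of all the slices if there are fewer. This window has volume fraction at least $\delta$, and its slice totals are within a factor $e^{\theta'/4}$ of one another. Two facts follow.

- Every slice total is at most $2/\delta$ times the average, so $q\le2p/\delta$ for every child of a cut.
- If $\operatorname{disc}(P)<\eta$, then (12) gives $|q/p-1|\le\theta'/8$ for every window. So $P$ is $\theta'$-flat in every direction.

By lemma 4, an active node cut in direction $j$ has $j$th side longer than $\delta_1n_j$. Both children have $\max(p,q)\ge\eta'$, and hence $p\ge\eta'\delta/2$. By induction, every node of the upper tree has $j$th side at least $\eta'\delta\delta_1n_j/2$, for each $j$. By condition ii. its mass is at least $n^{\kappa-o(1)}\ge M$.

Each leaf $Q$ of the upper tree therefore has $\operatorname{disc}(Q)<\eta$, and its weights lie within a factor $e^\theta$ of one another. The same is true of every region of $\mathcal P$. As $\theta$ is arbitrary, condition i. of theorem 1 holds.

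If $Q\in\mathcal P$, then $N_Q\ge n^{\kappa-o(1)}$. Any other region of $\mathcal P$ is a child, say $L$, of a retained cut $(L,R)$ inside some $Q$. We use the principle that a significant cut cannot have a small child, which Xu et al. (2026) use for least squares. Since $\bar w_R\ge w_*$, we may evaluate the parent's loglikelihood at $\bar w_R$, and (11) gives
$$10\log n<\Delta\le8\log n+4+\ell_L(\bar w_L)-\ell_L(\bar w_R).$$
For $u$ between $\bar w_L$ and $\bar w_R$, (8)–(10) give $|A_L(u)|\le C(\theta N_L+\sqrt{N_L\log n}+\log n)$. We integrate with respect to $\log u$, over an interval of length at most $\theta$. For small $\theta$ this yields
$$\ell_L(\bar w_L)-\ell_L(\bar w_R)\le C\theta^2N_L+\log n.$$
Thus $N_L\ge c\theta^{-2}\log n$, with $c$ independent of $\theta$. Condition ii. of theorem 1 follows. ∎

### A.5. Proof of theorem 3

Work on $\mathcal E$ and put $k=|\mathcal P|$. By condition i., $\Psi\ge N_I\ge n^\kappa/\Lambda$. So every quantity of size $n^{o(1)}$ is $o(\Psi)$, including $n\psi(w_*)\le C\Lambda$.

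*Step 1: the number of regions.* For all $u\in[w_*,1]$ we have $A_P(u)\le C(N_P+\log n)$. Indeed, if $u\ge2\bar w_P$, then with $x=|P|\psi(u)$, (8) and (10) give
$$A_P(u)\le-x/2+C\sqrt{x\log n}+C\log n\le C\log n.$$
If $u<2\bar w_P$, both $\mathbb EA_P(u)$ and $\mathbb EV_P(u)$ are at most $CW_Pm(u)\le CN_P$, and (10) applies again.

Integrating with respect to $\log u$ gives $\ell_P(\hat w_P)-\ell_P(w_*)\le C(N_P+\log n)\log n$. Since $\ell_I(\hat w_I)\ge\ell_I(w_*)$, inequality (4) shows that $\lambda(k-1)\le C(\Psi+k\log n)\log n$. As $\lambda/(\log n)^2\to\infty$,
$$k\log n=o(\Psi).\tag{16}$$

*Step 2: overestimation.* For each rectangle $S$, let $v_S$ be the smallest $v\in[\max(2\bar w_S,w_*),1]$ with $|S|\psi(v)\ge C_2\log n$. Put $v_S=1$ if there is none. These numbers are deterministic. For a large constant $C_2$, (8) and (10) give $A_S(v_S)<0$ whenever $v_S<1$. Hence $\hat w_S\le v_S$.

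By construction, either $v_S=\min(2\bar w_S,1)$, or
$$|S|\psi(v_S)\le C_2\log n+|S|\psi(w_*).\tag{17}$$
Summing over $\mathcal P$ and using (9) and (16), we get $\sum_i\psi(\hat w_i)\le C\Psi$. If $s\ge1$ and $\hat w_i>sw_i$, convexity gives $\psi(w_i)\le\psi(\hat w_i)/s$. Therefore
$$\pi\{i:\hat w_i>sw_i\}\le C/s.\tag{18}$$

*Step 3: leaves of the upper tree.* Take $\eta=1/(K\Lambda^2)=n^{-o(1)}$. Then $M=n^{o(1)}$, and by lemma 5 and condition ii. the upper tree has $n^{o(1)}$ leaves. Since $\psi(w)\le Cw$, the leaves with mass below $M$ have total $\pi$-measure $o(1)$.

Let $Q$ be any other leaf, so that $\operatorname{disc}(Q)<\eta$. Intersect $Q$ with a grid attaining $K=K_n(1)$, which gives at most $K$ slabs in each direction. For $s\ge1$ put $\varepsilon=s^{-1/d}$. By (12), the slabs with volume fraction below $\varepsilon/K$ have total mass fraction at most $d(\varepsilon+2\Lambda^{-2})$.

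Consider a cell lying in none of these slabs, and let $p_1,\dots,p_d$ be the volume fractions of the slabs that contain it. Its volume fraction is $\prod_jp_j\ge p_1(\varepsilon/K)^{d-1}$. Its mass fraction is at most $p_1+2\eta\le3p_1/\varepsilon$. The weights in the cell are therefore at most $Hs\bar w_Q$, where $H=3eK^{d-1}$. We conclude that
$$\sum_{i\in Q}w_i1\{w_i>Hs\bar w_Q\}\le d(s^{-1/d}+2\Lambda^{-2})W_Q\qquad(s\ge1).\tag{19}$$

To pass from mass to $\pi$-measure we use
$$m(v)\le Cs^{1/(2d)}m(u)\qquad\text{whenever }v\le\min(Hsu,w_{\max}).\tag{20}$$
This is trivial for $v\le u$. Otherwise let $v_1=\max(u,v/H)$. Lemma 2(b) and condition iii. give $m(v)\le Cm(v_1)$. Lemma 2(b) also gives $m(v_1)\le Ce^{C\sqrt{\log 2s}}m(u)$, and (20) follows.

Now divide the indices counted in (19) into the classes $2^jHs<w_i/\bar w_Q\le2^{j+1}Hs$, for $j\ge0$. At most $\log_2n$ classes are non-empty, as $w_i\le n\bar w_Q$. Apply (19) at $2^js$ to class $j$. Bound $m(w_i)$ by (20) when it multiplies the first term, and by $C$ when it multiplies the second. Summing, and using $W_Q\le\Lambda N_Q$, we obtain
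$$\sum_{i\in Q}\psi(w_i)1\{w_i>Hs\bar w_Q\}\le C\left(s^{-1/(2d)}+\frac{\log n}{\Lambda}\right)N_Q.\tag{21}$$

*Step 4: later cuts.* Fix $s\ge1$. Call a region $P\in\mathcal P$ inside such a $Q$ *low* if $\hat w_P<\bar w_Q/s$. By (20), the indices of $P$ with $w_i\le Hs\bar w_Q$ contribute at most $Cs^{1/(2d)}m(\bar w_Q)W_P$ to $\Psi$.

The low regions with $\bar w_P\le2\bar w_Q/s$ have total mass at most $2W_Q/s$. Together they therefore contribute at most $Cs^{-1/(2d)}N_Q$.

Any other low region has $\bar w_P>2M/(sn)\ge w_*$ and $\hat w_P<\bar w_P/2$. By theorem 1 it has $N_P<C_1\log n$. Since $m(\bar w_Q)\le Cs\,m(\bar w_P)$ by (9), it contributes at most $Cs^2\log n$. By (16), these contributions total $o(\Psi)$ over all $Q$.

An index of $Q$ that is neither counted in (21) nor in a low region has $\hat w_i\ge w_i/(Hs^2)$. Summing over $Q$ gives
$$\pi\{i:\hat w_i<w_i/(Hs^2)\}\le Cs^{-1/(2d)}+o(1).$$
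As $s$ is arbitrary, this and (18) prove (5).

*Step 5: thresholds.* Under the additional assumptions, choose $s_n\to\infty$ so slowly that $B=s_nK^{d-1}$ satisfies $\log B=o(\sqrt{\log(1/w_{\max})})$. By lemma 2(a) and (b), $t(w/B)-t(Bw)\to0$ uniformly over $0<w\le w_{\max}$. Together with (5), this proves the first part of (6).

Since $\log G$ is Lipschitz, lemma 2(a) and (9) also give
$$\mathbb P_w(|X|>t(v))=(1+o(1))\psi(w)\tag{22}$$
uniformly over $0<w\le w_{\max}$ and $w/B\le v\le2w$. In particular $|D|/\Psi\to1$ in probability, by Chebyshev's inequality. Moreover, the expected number of $i$ with $t(w_i)<|X_i|\le t(w_i/B)$ is $o(\Psi)$.

*Step 6: retained coefficients.* For rectangles $S$ and $x\ge0$, consider the counts
$$U_S=\#\{i\in S:|X_i|>t(v_S)\},\qquad U_{S,x}=\#\{i\in S\cap D:w_i>x\}.$$
There are at most $n^2(n+2)$ distinct counts, each a sum of independent indicators. By Bernstein's inequality, with probability tending to one they all satisfy $U\le\mathbb EU+C(\sqrt{\mathbb EU\log n}+\log n)$.

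Suppose we select one count for each region of $\mathcal P$, and that their means total $O(\Psi)$. By Cauchy–Schwarz and (16), the selected counts then exceed this total by at most $o(\Psi)$.

First select $U_{P,x}$ with $x=B\hat w_P$. By (5) and (22) the means total $o(\Psi)$. So only $o_P(\Psi)$ members of $D$ have $\hat w_i<w_i/B$. Every other member of $D\setminus\hat D$ has $t(w_i)<|X_i|\le t(w_i/B)$. By step 5, $|D\setminus\hat D|=o_P(\Psi)$.

Next select $U_P$. We have $|\hat D|\le\sum_PU_P$, because $\hat w_P\le v_P$. The mean of $U_S$ is $|S|\,\mathbb P_{\bar w_S}(|X|>t(v_S))$. If $v_S=2\bar w_S$, it equals $(1+o(1))N_S$ by (22). Otherwise (17) holds, and by (7) and lemma 2(a) the mean is at most
$$C|S|\,\mathbb P_{v_S}(|X|>t(v_S))\le C|S|\psi(v_S).$$
By (16) and (17), these latter means total $o(\Psi)$. Hence $|\hat D|\le(1+o_P(1))\Psi$. Finally,
$$|\hat D\,\triangle\,D|=|\hat D|-|D|+2|D\setminus\hat D|=o_P(\Psi),$$
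which completes the proof. ∎

### A.6. Proof of the proposition

In both examples every cut of $I$ has $\bar w_L=\bar w_R=\bar w_I\ge w_*$. By (11) its gain is at most $8\log n+4<\lambda_0/2$, so on $\mathcal E$ the root is not split. Since $N_I/\log n\to\infty$, theorem 1 gives $\hat w_i=(1+o_P(1))\bar w_I$ for all $i$.

In part i., $\bar w_I=1/2$, whereas $w_i=3/4$ at $i=(n_1,\dots,n_d)$.

In part ii., $\bar w_I=v/K^{d-1}$. For the Laplace prior, $g(x)$ and $G(x)$ are asymptotic to constant multiples of $e^{-ax}$ as $x\to\infty$. By (2), $t(w)=a+\sqrt{2\log(1/w)}+o(1)$ as $w\to0$. Hence both $t(2\bar w_I)-t(v)$ and $t(\bar w_I/2)-t(v)$ tend to $(d-1)b/\sqrt2$.

With probability tending to one, the estimated threshold lies between $t(2\bar w_I)$ and $t(\bar w_I/2)$. By lemma 2(a) and Chebyshev's inequality, the number of observations in the diagonal cells exceeding either of these in modulus is
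$$(1+o_P(1))\,e^{-a(d-1)b/\sqrt2}\,\Psi.$$
In the same way $|D|=(1+o_P(1))\Psi$, and the result follows. ∎
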